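\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1.} #2\smallskip}

\title[Kirchhoff-coupled Schr\"odinger equations]{Kirchhoff-coupled Schr\"odinger equations: Control from small sets in the disk and the rectangle, and its failure in the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two Schr\"odinger equations with different dispersion coefficients, coupled by a Kirchhoff boundary condition, in dimension at least two. In the disk, a single control on the less dispersive component, supported near any one boundary point, gives exact controllability in $L^2$ in any time. A control on the other component never does. In a rectangle with the junction on one side, one control acting in both equations on any nonempty open set suffices. More generally, the Schr\"odinger equation in a rectangle made of finitely many homogeneous layers is exactly controllable in any time from every open set that meets each layer. In the unit cube of dimension $d\ge3$ this is false for every pair of distinct dispersion coefficients: exact controllability fails from some open sets of almost full measure, because interference at the junction creates beams that do not disperse. In the two planar settings we also obtain rapid stabilization, and local exact controllability and local rapid stabilization of the quadratic system of second harmonic generation.
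\end{abstract}
\maketitle

\section{Introduction}

Second harmonic generation in a quadratic optical medium is described by
\begin{equation}\label{nonlinear}
\begin{cases}
iu_t+\nu_1\Delta u-a_1u+c_1\bar uv=f_1,\\
iv_t+\nu_2\Delta v-a_2v+c_2u^2=f_2.
\end{cases}
\end{equation}
The unknowns are the envelopes of the first and second harmonics, and $f_1,f_2$ are forcing terms. The Laplacian acts on the cross-section of the beam, which is two-dimensional in a bulk medium. The physical value of the ratio
\[
\kappa=\nu_1/\nu_2
\]
is close to $2$.

Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT} considered the linear part of \eqref{nonlinear} on an interval, with a Kirchhoff condition at one end and one control at the other. In their notation $\nu_1=\gamma_1$ and $\nu_2=\gamma_2/\sigma$. They obtained null controllability and rapid stabilization for $\kappa>3$ from a Carleman estimate, and asked about the nonlinear system.

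On an interval every wave reaches the control. In higher dimension most rays miss a small control region. Moreover, when $\kappa\ne1$ a ray that hits the junction may split in two, and the branches may later interfere. This article shows that, in the disk and the rectangle, this interference does not prevent control from small sets, while in the cube it does.

\subsection{Problem setting}
Let $\Omega\subset\R^d$, $\Gamma\subset\partial\Omega$, $\nu_1,\nu_2>0$ and $a_1,a_2,\alpha\ge0$. Consider
\begin{equation}\label{linear}
\begin{cases}
iu_t+\nu_1\Delta u-a_1u=f_1,\quad iv_t+\nu_2\Delta v-a_2v=f_2&\text{in }(0,T)\times\Omega,\\
u=v,\quad \nu_1\partial_nu+\nu_2\partial_nv+\alpha u=0&\text{on }(0,T)\times\Gamma,\\
u=v=0&\text{on }(0,T)\times(\partial\Omega\setminus\Gamma).
\end{cases}
\end{equation}
For $z=(u,v)$ this reads $iz_t-Hz=f$. Here $H\ge0$ is the self-adjoint operator in $\cX=[L^2(\Omega)]^2$ defined by the natural quadratic form, and we write $\cD$ for its domain. The forcing is built from a control $h\in L^2((0,T)\times\omega)$, where $\omega\subset\Omega$ is open.

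\medskip
\noindent\textbf{Problem $\mathcal A$:} For which $\kappa$ and $\omega$ is \eqref{linear} exactly controllable in time $T$, in the sense that any state of $\cX$ can be steered to any other?

\medskip
\noindent\textbf{Problem $\mathcal B$:} In those cases, does a stationary feedback give any prescribed decay rate, and do both properties persist for \eqref{nonlinear}?
\medskip

When $\Omega$ is a rectangle and $\Gamma$ is one side, reflecting $v$ across $\Gamma$ turns \eqref{linear} into one equation in a medium with two layers. A chain of $N$ components gives $N$ layers. So let $0=x_0<\dots<x_N$, $R=(0,x_N)\times(0,L)$ and $R_l=(x_{l-1},x_l)\times(0,L)$. We also study
\begin{equation}\label{layers}
\begin{cases}
iz_t+\nu_l\Delta z-a_lz=h\one_\omega&\text{in }R_l,\ 1\le l\le N,\\
[z]=0,\quad[\nu z_x]=\alpha_lz&\text{on }\{x=x_l\},\ 1\le l<N,\\
z=0&\text{on }\partial R,
\end{cases}
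\end{equation}
where $\nu=\nu_l>0$ on $R_l$, $a_l,\alpha_l\ge0$, and brackets denote jumps. We keep the notation $H$, and here $\cX=L^2(R)$.

\subsection{Literature review}

\subsubsection{Control of one equation from small sets}
The geometric control condition is sufficient for the Schr\"odinger equation \cite{Lebeau}, but not necessary. Every nonempty open set controls a rectangle \cite{Jaffard} and a box of any dimension \cite{Kom92}. On tori this survives the addition of a potential \cite{BZ,AM}; see \cite{BuZh,LBY} for recent rough and quantitative versions. Anantharaman, L\'eautaud and Maci\`a \cite{ALM} proved that a neighborhood of any boundary point controls the disk. Negatively curved surfaces are treated in \cite{DJN}. The theorems of \cite{Jaffard} and \cite{ALM} are the scalar models for our positive results. In all these works the principal coefficient is smooth, so rays do not split.

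\subsubsection{Coupled systems and interfaces}
Schr\"odinger systems with interior coupling are studied in \cite{RdT,LMT}. Kirchhoff couplings in one dimension are treated in \cite{BBH,BCMT} and, on graphs, in \cite{ADJL}. In higher dimension, control across an interface goes back to Lions \cite{Lions}. It has been approached by Carleman estimates \cite{BM}, defect measures \cite{Gagnon} and multipliers \cite{EIMO}, and these methods require conditions of geometric control type. The difficulty caused by interference is discussed in \cite{Gagnon}. We know of no earlier result of exact controllability from arbitrarily small open sets across a jump of an isotropic dispersion coefficient in dimension $d\ge2$.

\subsubsection{Rapid stabilization}
For a group with a bounded control operator, exact controllability implies that bounded feedbacks achieve any exponential decay rate \cite{Slemrod,Kom97}. This is the Gramian method, which is also used in \cite{BCMT}.

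\subsection{Main results and further comments}
In the first result the control acts on one component only, as in \cite{BCMT}.

\begin{theorem}\label{th-disk}
Let $\Omega$ be the unit disk, $\Gamma=\partial\Omega$ and $(f_1,f_2)=(0,h\one_\omega)$.
\begin{itemize}
\item[(i)] If $\kappa>1$ and $\omega$ contains the intersection of $\Omega$ with a neighborhood of a point of $\partial\Omega$, then \eqref{linear} is exactly controllable in every time $T>0$.
\item[(ii)] If $\kappa<1$, or if $\overline\omega\subset\Omega$, then it is not exactly controllable in any time.
\end{itemize}
\end{theorem}

The second result needs no ordering of the dispersion coefficients.

\begin{theorem}\label{th-rect}
\begin{itemize}
\item[(i)] If the open set $\omega\subset R$ meets every $R_l$, then \eqref{layers} is exactly controllable in every time $T>0$.
\item[(ii)] If the $\nu_l$ are pairwise distinct and $\omega$ misses some $R_l$, then \eqref{layers} is not exactly controllable in any time.
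\item[(iii)] Let $\Omega=(0,1)\times(0,L)$, $\Gamma=\{1\}\times(0,L)$, $\kappa\ne1$ and $f_1=f_2=h\one_\omega$. For every nonempty open $\omega\subset\Omega$, system \eqref{linear} is exactly controllable in every time $T>0$.
\end{itemize}
\end{theorem}

In view of \cite{Kom92} one expects the same in every dimension. This is false.

\begin{theorem}\label{th-cube}
Let $d\ge3$, $\Omega=(0,1)^d$, $\Gamma=\{1\}\times(0,1)^{d-1}$ and $\kappa\neq1$. There is a finite union $\Sigma$ of hyperplanes such that, if $\overline\omega\cap\Sigma=\emptyset$, then \eqref{linear} is not exactly controllable in any time, even with two independent controls $f_1=h_1\one_\omega$ and $f_2=h_2\one_\omega$.
\end{theorem}

The last result answers Problem $\mathcal B$, locally in the nonlinear case.

\begin{theorem}\label{th-stab}
Assume the setting of Theorem \ref{th-disk}(i) or Theorem \ref{th-rect}(iii). Let $c_1,c_2\in\R$, and give \eqref{nonlinear} the boundary conditions of \eqref{linear}. For all $\mu,T>0$ there are a bounded linear map $F_\mu:\cX\to L^2(\omega)$ and constants $C,\delta>0$ with the following properties.
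\begin{itemize}
\item[(i)] With $h=F_\mu z$, all solutions of \eqref{linear} satisfy $\|z(t)\|_\cX\le Ce^{-2\mu t}\|z(0)\|_\cX$ for $t\ge0$.
\item[(ii)] With $h=F_\mu z$ and $\|z(0)\|_\cD\le\delta$, system \eqref{nonlinear} has a global solution, and $\|z(t)\|_\cD\le Ce^{-\mu t}\|z(0)\|_\cD$ for $t\ge0$.
\item[(iii)] If $\|z_0\|_\cD,\|z_1\|_\cD\le\delta$, some $h\in C^1([0,T];L^2(\omega))$ steers \eqref{nonlinear} from $z_0$ to $z_1$ in time $T$.
\end{itemize}
\end{theorem}

\begin{remark}
We comment on the statements and the method.
\begin{itemize}
\item In the disk, the hypothesis $\kappa>3$ of \cite{BCMT} is replaced by a true threshold at $\kappa=1$. The physical value $\kappa=2$ is covered.
\item In Theorem \ref{th-cube}, $\Omega\setminus\omega$ can have arbitrarily small measure and $\kappa$ can be arbitrarily close to $1$. For $\kappa=1$, $a_1=a_2$ and $\alpha=0$, every nonempty open set controls, by \cite{Kom92}. So that theorem is unstable under an arbitrarily small jump of the dispersion coefficient, even when both layers are controlled.
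\item The positive results start from a localization at unit scale in energy and in the conserved momentum. This is in the spirit of Beurling's weak limits of translates \cite{Beurling} and of the second microlocalization in \cite{AM,ALM}. The main new tool is Lemma \ref{key}, which treats resonant and nonresonant families of split rays together. Concavity of the phases plays the role that convexity of the Hamiltonian plays in \cite{AFM}.
\end{itemize}
\end{remark}

\subsection{Structure of the article}
Section \ref{sec2} proves Theorems \ref{th-disk} and \ref{th-rect}, Section \ref{sec3} proves Theorem \ref{th-cube}, and Section \ref{sec4} proves Theorem \ref{th-stab}. Section \ref{sec5} lists open problems. Appendix \ref{apxA} collects auxiliary facts, and Appendix \ref{apxB} contains the key lemma.

\section{Exact controllability in dimension two}\label{sec2}

By duality \cite{Lions}, exact controllability is equivalent to an observability inequality for $z(t)=e^{-itH}z_0$. The observed quantity on $(0,T)\times\omega$ is $v$ in Theorem \ref{th-disk}, $z$ in Theorem \ref{th-rect}(i)--(ii), and $u+v$ in Theorem \ref{th-rect}(iii).

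\subsection{Localization in frequency}\label{sec-loc}
In the disk, let $y\in\T=\R/2\pi\Z$ be the polar angle. In the rectangle, dilate so that $L=\pi$ and extend solutions oddly to $y\in\T$; it suffices to prove observability on the resulting cylinder. In both cases the state space is $L^2(\T;\cX_0)$, where $\cX_0$ is the $L^2$ space in the remaining variable, and
\[
H(e^{imy}\psi)=e^{imy}H_m\psi,\qquad H_m=H_{-m}\ge\nu_*m^2,\qquad \nu_*=\min_l\nu_l.
\]
Each $H_m$ has compact resolvent. We shall prove an inequality
\begin{equation}\label{obs}
\|z_0\|^2\le C\sum_l\int_0^T\!\!\int_{Y_l}\|O_lz(t,y)\|^2\,dy\,dt,
\end{equation}
where the sum is finite, the $Y_l\subset\T$ are nonempty open arcs, and the $O_l$ are bounded operators from $\cX_0$ to Hilbert spaces.

\begin{lemma}\label{loc}
Suppose that \eqref{obs} fails. Then there are $(m_k,\lambda_k)\in\Z\times\R$, nonempty open intervals $\cT\subset(0,T)$ and $Y_l'\subset Y_l$, and functions
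\[
\psi_{k,j}(t)=e^{-itA_{k,j}}\psi_{k,j}(0),\qquad A_{k,j}=H_{m_k+j}-\lambda_k,\qquad j\in\Z,
\]
such that
\begin{gather}
\sum_j\|\psi_{k,j}\|^2=1,\qquad
\sum_j\Big(j^2\|\psi_{k,j}\|^2+\big\|e^{|A_{k,j}|^{2/3}}\psi_{k,j}\big\|^2\Big)\le C,\label{tight}\\
\sum_je^{ijy}O_l\psi_{k,j}(t)\to0\quad\text{in }L^2(\cT\times Y_l')\text{ as }k\to\infty,\text{ for each }l.\label{small}
\end{gather}
\end{lemma}

\begin{proof}
Take solutions $z_k$ of norm one for which the sum in \eqref{obs} is at most $1/k$. Fix a small $\varepsilon>0$ and a nonzero Gevrey function $\rho\in C_c^\infty(-\varepsilon,\varepsilon)$ with $|\hat\rho(\tau)|\le Ce^{-|\tau|^{3/4}}$. Let $\cT$ and $Y_l'$ be $(0,T)$ and $Y_l$ shortened by $\varepsilon$ at both ends. For $p=(\eta,\lambda)\in\R^2$, the function
\[
w_p(t,y)=\iint\rho(t')\rho(y')e^{i(\eta y'-\lambda t')}z_k(t-t',y-y')\,dt'dy'
=\hat\rho(D_y-\eta)\hat\rho(\lambda-H)z_k
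\]
is again a solution. Put
\[
\mathsf a(p)=\|w_p\|^2,\qquad \mathsf b(p)=\|(D_y-\eta)w_p\|^2+\|e^{|H-\lambda|^{2/3}}w_p\|^2,\qquad
\mathsf c(p)=\sum_l\|O_lw_p\|^2_{L^2(\cT\times Y_l')}.
\]
By the spectral theorem, $\int\mathsf a\,dp$ and $\int\mathsf b\,dp$ are finite positive constants independent of $k$. By Plancherel's theorem in $p$, $\int\mathsf c\,dp\le C/k$. Hence some $p$ satisfies $\mathsf a(p)>0$ and $\mathsf b(p)+k\mathsf c(p)\le C\mathsf a(p)$. Set $m_k=\lfloor\eta\rfloor$ and $\lambda_k=\lambda$, and write a suitable multiple of $w_p$ as $e^{i(m_ky-\lambda_kt)}\sum_je^{ijy}\psi_{k,j}(t)$.
\end{proof}

From now on we pass to subsequences without comment, using a diagonal argument in $j$. Limits and $o(\cdot)$ refer to $k\to\infty$ with $j$ fixed. Unless stated otherwise, constants do not depend on $j$, although the value of $k$ from which an estimate holds may. By \eqref{tight}, all time derivatives of $\psi_{k,j}$ are bounded in $k$. Also by \eqref{tight}, we reach a contradiction once we show that $\psi_{k,j}\to0$ for every $j$.

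The next lemma separates the Fourier modes.

\begin{lemma}\label{sep}
Suppose that there is $c>0$ such that, for all large $|j|$ and all $n\ge0$,
\begin{equation}\label{P}
\limsup_k\|A_{k,j}^{n+1}\psi_{k,j}\|\ge cj^2\limsup_k\|A_{k,j}^n\psi_{k,j}\|.
\end{equation}
Then $O_l\psi_{k,j}(t)\to0$ uniformly on $\cT$, for all $j$ and $l$.
\end{lemma}

\begin{proof}
By \eqref{tight}, $\|A_{k,j}^n\psi_{k,j}\|\le Cn^{3n/2}$. Applying \eqref{P} $|j|$ times gives
\[
\limsup_k\|\psi_{k,j}\|\le C\big(c|j|^{1/2}\big)^{-|j|}\quad\text{for large }|j|.
\]
Fix $j_0$. The scalar functions $\sum_je^{ijy}\langle O_l\psi_{k,j},O_l\psi_{k,j_0}\rangle_{L^2(\cT)}$ are bounded in $H^1(\T)$. Each of their limit points is analytic by the last estimate, and vanishes on $Y_l'$ by \eqref{small}. So each limit point is zero. The coefficient $j=j_0$ gives $O_l\psi_{k,j_0}\to0$ in $L^2(\cT)$. The convergence is uniform because the time derivatives are bounded.
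\end{proof}

By \eqref{tight} there is $j_*$ with $\inf_k\|\psi_{k,j_*}\|>0$, and then $\lambda_k\ge\nu_*(m_k+j_*)^2-C$. Two cases remain.
\begin{itemize}
\item \emph{Low frequency:} $\lambda_k$ converges and $m_k$ is constant. Then \eqref{P} holds, since $A_{k,j}\ge cj^2$ for large $|j|$. By compactness, each $\psi_{k,j}$ converges with all its time derivatives in the domain of $H_{m_k+j}$. The limit is nonzero for $j=j_*$.
\item \emph{High frequency:} $K=\sqrt{\lambda_k}\to\infty$. After changing $y$ to $-y$ if necessary,
\[
E_{k,j}:=(m_k+j)/K\longrightarrow E\in[0,\nu_*^{-1/2}].
\]
\end{itemize}
We write $s_l=\nu_l^{-1/2}$, and $Z_l(E')=\nu_l\sqrt{s_l^2-E'^2}$ for $|E'|<s_l$.

\subsection{The disk}

\begin{proof}[Proof of Theorem \ref{th-disk}]
Let $\kappa>1$, so that $s_1<s_2$. Here $\cX_0=[L^2(r\,dr)]^2$, and the only observation operator is $O(u,v)=v|_I$, with $I=(r_0,1)$ for some $r_0\in(0,1)$. Assume that \eqref{obs} fails. Steps 1--3 prove \eqref{P} at high frequency.

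\step{1}{The eigenvalue equation.}

Let $\vartheta_m(x)$ be the polar angle of $(J_m(x),J_m'(x))$, where $J_m$ is the Bessel function. By Bessel's equation, $\partial_x\vartheta_m$ is bounded when $x\ge1$ and $m/x$ is bounded. A large eigenvalue $\lambda$ of $H_m$ satisfies
\[
\nu_1p_1J_m'(p_1)J_m(p_2)+\nu_2p_2J_m(p_1)J_m'(p_2)+\alpha J_m(p_1)J_m(p_2)=0,\qquad p_l=s_l\sqrt{\lambda-a_l}.
\]
Put $\vartheta^l=\vartheta_{m_k+j}(Ks_l)$ and
\[
G=\sqrt{\nu_1}\sin\vartheta^1\cos\vartheta^2+\sqrt{\nu_2}\cos\vartheta^1\sin\vartheta^2,\qquad D(j)=\lim_kK|G|\in[0,\infty].
\]
The eigenvalue equation gives $D(j)\le C(1+\liminf_k\dist(\lambda_k,\spec H_{m_k+j}))$. So \eqref{P} follows from
\begin{equation}\label{Dj}
D(j)\ge cj^2\quad\text{for large }|j|.
\end{equation}
This is trivial if the set $\mathcal J=\{j:D(j)<\infty\}$ is finite.

We use three facts on Bessel functions \cite[\S\S10.6, 10.19]{DLMF}. First, if $E<s_l$, stationary phase in Bessel's integral shows that $(\cos\vartheta^l,\sqrt{\nu_l}\sin\vartheta^l)$ is, up to a factor bounded above and below,
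\begin{equation}\label{debye}
\big(-\sin\theta_l,\ Z_l(E_{k,j})\cos\theta_l\big)+O(1/K),\qquad \theta_l=KS_l(E_{k,j})-\pi/4.
\end{equation}
Here $S_l(E')=E'\arccos(E'/s_l)-\sqrt{s_l^2-E'^2}$, so $S_l''(E')=-(s_l^2-E'^2)^{-1/2}<0$. Second, if $E>s_1$, Debye's expansion gives
\begin{equation}\label{ell}
\sqrt{\nu_1}\tan\vartheta^1=b(E_{k,j})+O(1/K),\qquad b(E')=\nu_1\sqrt{E'^2-s_1^2}.
\end{equation}
Third, put $n_j=\tan\vartheta^l\in\R\cup\{\infty\}$ and $\mu_j=E_{k,j}/s_l$. The recurrence relations give
\begin{equation}\label{rec}
n_{j+1}=(\mu_j-n_j)^{-1}-\mu_{j+1}.
\end{equation}
If $E=s_l$, the limits $n_j^*$ therefore satisfy $1/n^*_{j+1}=1/n_j^*-1$. Thus
\begin{equation}\label{alt}
\text{either }n_j^*=0\text{ for all }j,\quad\text{or }n_j^*=(x_*-j)^{-1}\text{ for some }x_*\in\R.
\end{equation}

\step{2}{Proof of \eqref{Dj} when $E\ne s_1$.}

Let $F$ be the function \eqref{F}. If $E<s_1$, then \eqref{debye} gives $|G|\ge c|F|-C/K$, where $F$ is taken with the two phases $\theta_1,\theta_2$ and $\beta_\pm=\pi/2$. If $s_1<E<s_2$, the same holds with the single phase $\theta_2$, $\beta_-=\pi/2$ and $\beta_+=-\arctan b$. In both cases Lemma \ref{key} gives \eqref{Dj}.

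If $E=s_2$, use \eqref{alt} with $l=2$. By \eqref{ell}, every $j\in\mathcal J$ satisfies $\sqrt{\nu_2}\,n_j^*=-b(E)\ne0$. So $\mathcal J$ has at most one element.

\step{3}{Proof of \eqref{Dj} at the critical angle $E=s_1$.}

Use \eqref{alt} with $l=1$, and put $\gamma=S_2'(s_1)$. Modulo $2\pi$, $\theta_2$ tends to $\theta_*+j\gamma$ for some $\theta_*$. In the second case of \eqref{alt}, every $j\in\mathcal J$ solves
\[
Z_2(E)(x_*-j)\cos(\theta_*+j\gamma)=\sqrt{\nu_1}\sin(\theta_*+j\gamma).
\]
By the Skolem--Mahler--Lech theorem \cite{Lech}, an exponential polynomial with infinitely many integer zeros vanishes on an infinite arithmetic progression. Along such a progression the cosine would tend to zero. Being almost periodic, it would vanish there, and then so would the sine. Hence $\mathcal J$ is finite.

Now suppose that $n_j\to0$ for all $j$. Define
\[
P_j=KS_2(E_{k,j})-j\gamma,\qquad Q_j=\arctan\frac{\sqrt{\nu_1}\,n_j}{Z_2(E_{k,0})},\qquad g_j=P_j+Q_j.
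\]
Since $n_j\to0$, replacing $Z_2(E_{k,0})$ by $Z_2(E_{k,j})$ changes $Q_j$ by $o(1/K)$. So \eqref{debye} gives
\[
|\cos(g_j+j\gamma-\pi/4)|\le C|G|+C/K.
\]
Also $g_j-g_{j'}\to0$ for all $j,j'$. For $j,j'\in\mathcal J$ we deduce first that $(j-j')\gamma\in\pi\Z$, and then that
\begin{equation}\label{gj}
\limsup_kK|g_j-g_{j'}|\le C\big(1+D(j)+D(j')\big).
\end{equation}
As a function of real $j$, $P$ satisfies $P''\le-c/K$, and it increases where $\mu_j\le1$. We may assume that $m_k-Ks_1$ converges in $[-\infty,\infty]$. Then all but finitely many integers belong to one of the intervals
\[
\mathcal J_-=\{j:\mu_{j+1}\le1\text{ for large }k\},\qquad \mathcal J_+=\{j:\mu_j\ge1\text{ for large }k\}.
\]

For $j\in\mathcal J_-$, put $w=\mu_j-n_j>0$. By \eqref{rec}, $n_{j+1}-n_j=w+w^{-1}-\mu_j-\mu_{j+1}\ge0$. So $P$ and $Q$ are both nondecreasing on $\mathcal J_-$, and there
\[
K|g_j-g_{j'}|\ge K|P_j-P_{j'}|\ge c(j-j')^2/2.
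\]
Fixing one $j'\in\mathcal J\cap\mathcal J_-$ in \eqref{gj} gives \eqref{Dj} on $\mathcal J_-$.

For $j\in\mathcal J_+$ and $m=m_k+j\ge Ks_1$, the Dirichlet principle gives
\[
Ks_1n_j=\min_{f(1)=1}\int_0^1\Big(|f'|^2+\big(m^2r^{-2}-K^2s_1^2\big)|f|^2\Big)r\,dr.
\]
This is a nonnegative concave function of $m^2$. Hence $Q_j$ is a concave function of $j+j^2/(2m_k)$. Since $Q_j\to0$, its second divided difference with respect to $j$, at any three points of $\mathcal J_+$, is at most $o(1/K)$. That of $g$ is therefore at most $-c/(3K)$ for large $k$. If $\mathcal J\cap\mathcal J_+$ contains two points $j_0,j_1$, Newton's interpolation formula and \eqref{gj} for this pair give
\[
\liminf_kK|g_j-g_{j_0}|\ge c'j^2-C(1+|j|),\qquad j\in\mathcal J_+.
\]
With \eqref{gj}, this proves \eqref{Dj} on $\mathcal J_+$. If there are no two such points, there is nothing to prove.

\step{4}{Proof of (i).}

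By Lemma \ref{sep}, the second component of each $\psi_{k,j}(t)$ tends to zero in $L^2(I)$ for $t\in\cT$. At low frequency we obtain a nonzero solution whose component $v$ vanishes near $\partial\Omega$ for $t\in\cT$. The Kirchhoff condition makes the Cauchy data of $u$ vanish too. Holmgren's theorem (Appendix \ref{apxA}) gives $u=v=0$, a contradiction.

At high frequency, fix $j$ and $t\in\cT$, and write $\psi_{k,j}(t)=(u,v)$ and $m=m_k+j$. The $l$-th component $f$ solves
\[
f''+r^{-1}f'+(K^2s_l^2-m^2r^{-2})f=g,\qquad\|g\|\le C,\qquad\|f'\|\le CK.
\]
The function $W_f=r^2|f'|^2+(K^2s_l^2r^2-m^2)|f|^2$ satisfies $W_f'=2K^2s_l^2r|f|^2+2\operatorname{Re}(r^2g\bar f')$. Hence
\begin{equation}\label{rellich}
2K^2s_l^2\|f\|^2=W_f(1)+O(K).
\end{equation}
On $I$, the equation and interpolation give $\|v''\|_{L^2(I)}=o(K^2)$ and $\|v'\|_{L^2(I)}=o(K)$. So $W_v$ and $W_v'$ are $o(K^2)$ in $L^1(I)$. Thus $W_v(1)=o(K^2)$, and $\|v\|\to0$ by \eqref{rellich}.

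If $E<s_2$, the bound on $W_v(1)$ gives $|v(1)|+|v'(1)|/K\to0$. The Kirchhoff condition transfers this to $u$, and \eqref{rellich} gives $\|u\|\to0$. If $E=s_2$, the trace inequality on $I$ gives $|v(1)|^2=o(K)$ and $|v'(1)|^2=o(K^3)$. The same bounds then hold for $u$. Multiplying the equation for $u$ by $\bar u$ yields
\[
(m^2-K^2s_1^2)\|u\|^2\le|u'(1)u(1)|+C=o(K^2).
\]
Since $s_1<s_2$, again $\|u\|\to0$. So $\psi_{k,j}\to0$ for every $j$, a contradiction.

\step{5}{Proof of (ii).}

Let $(u_m,v_m)$ be a normalized ground state of $H_m$. As a test function, take the first Dirichlet mode of order $m$ in a component with coefficient $\nu_*$, and zero in the other. The first zero of $J_m$ is $m(1+o(1))$, so
\[
\nu_1\|u_m/r\|^2+\nu_2\|v_m/r\|^2\le\nu_*+o(1)\qquad(m\to\infty).
\]
Hence the mass concentrates at $r=1$, and $\|v_m\|\to0$ if $\nu_1<\nu_2$. These eigenfunctions violate the observability inequality in both cases of (ii).
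\end{proof}

\subsection{The layered rectangle}\label{sec-rect}
Here $\cX_0=L^2(0,x_N)$. Write $\ell_l=x_l-x_{l-1}$. Fix $j\in\Z$, $n\ge0$ and $t\in\cT$, and put
\[
\Psi=A_{k,j}^n\psi_{k,j}(t),\qquad M=\|\Psi\|+\|A_{k,j}\Psi\|.
\]
The quantity $M$ is bounded in $k$. On the $l$-th layer,
\begin{equation}\label{ode}
\Psi''+X_l\Psi=g,\qquad X_l=X_l(j)=\lambda_k/\nu_l-(m_k+j)^2,\qquad\|g\|\le CM.
\end{equation}
We may assume that each $X_l(j)$ converges in $[-\infty,\infty]$. We call the layer \emph{evanescent} for the index $j$ if the limit is $-\infty$.

\begin{proof}[Proof of Theorem \ref{th-rect}]
For (i), choose open rectangles $I_l\times Y_l\subset\omega\cap R_l$, let $O_l$ be the restriction to $I_l$, and assume that \eqref{obs} fails. Steps 1 and 2 prove \eqref{P} at high frequency. Call a layer \emph{oscillatory} if $E<s_l$ and \emph{critical} if $E=s_l$. The other layers are evanescent for all $j$.

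\step{1}{Critical layers carry no mass.}

Suppose that $f''+Xf=g$ and $\tilde f''+\tilde X\tilde f=\tilde g$ on an interval, where $X,\tilde X\in\R$ and the four functions are bounded in $L^2$. Then $\|f'\|\le C(1+|X|^{1/2})$, and likewise for $\tilde f$. For a test function $\chi$, Green's formula gives
\begin{equation}\label{orth}
|X-\tilde X|\,\Big|\int\chi f\overline{\tilde f}\,dx\Big|\le C\big(1+|X|^{1/2}+|\tilde X|^{1/2}\big).
\end{equation}
On a critical layer, $X_l(j)=o(K^2)$, while $|X_l(j)-X_l(j')|\ge cK$ for $j\ne j'$. Take a nonzero $\chi\ge0$ supported in $I_l$. By \eqref{orth}, different modes $\psi_{k,j}$ are asymptotically orthogonal for the weight $\chi$. Expand the square in \eqref{small}, and bound the tails by \eqref{tight}. This gives $\int_\cT\int\chi|\psi_{k,j}|^2\to0$ for each $j$.

By Lemma \ref{1d}(b) and (c), $\Psi\to0$ in $L^2$ on every layer that is not oscillatory. On a critical layer that is not evanescent for $j$, we get moreover
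\begin{equation}\label{U0}
U:=(\Psi,\ \nu\Psi'/K)\to0\quad\text{uniformly}.
\end{equation}

\step{2}{Oscillatory blocks.}

Consider a maximal run $(x_-,x_+)$ of oscillatory layers. Let $T_l$ be the matrix in \eqref{F} with $Z_l=Z_l(E_{k,j})$ and
\[
\theta_l=KS_l(E_{k,j}),\qquad S_l(E')=\ell_l\sqrt{s_l^2-E'^2},\qquad S_l''<0.
\]
Let $\mathbf T$ be the ordered product of these matrices over the run. By Lemma \ref{1d}(a), the jumps of $U$ at the interfaces are $O(M/K)$. Duhamel's formula for \eqref{ode} then gives
\begin{equation}\label{transfer}
U(x_+)=\mathbf T\,U(x_-)+O(M/K),\qquad\|\Psi\|_{L^2(x_-,x_+)}\le C|U(x_\pm)|+o(1).
\end{equation}
If a neighboring layer is not evanescent for $j$, it is critical. Then $\Psi\to0$ on the run, by \eqref{U0} and \eqref{transfer}.

Otherwise, Lemma \ref{1d}(b) gives the approximate boundary conditions
\[
|\sin\beta_\pm\,U_1(x_\pm)\pm\cos\beta_\pm\,U_2(x_\pm)|\le(CM+o(1))/K.
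\]
Here $\beta_\pm=\pi/2$ at an end of $(0,x_N)$, and $\beta_\pm=\arctan\big(\nu_l(E_{k,j}^2-s_l^2)^{1/2}\big)$ next to a layer $l$. Together with \eqref{transfer}, they imply
\begin{equation}\label{FU}
K|F|\,|U(x_-)|\le CM+o(1),
\end{equation}
with $F$ as in \eqref{F}.

In the terminology of Lemma \ref{key}, the angle $\beta_\pm$ is singular exactly when the neighboring layer is critical. If critical layers are evanescent for some index $j_1$, replace $m_k$ by $m_k+j_1+1$ once and for all. This only changes the constant in \eqref{tight}, and it ensures $K(E_{k,0}-E)\ge1$. So Lemma \ref{key} applies. With \eqref{transfer} and \eqref{FU}, it gives, for large $|j|$ and in all cases,
\[
j^2\limsup_k\|\Psi\|_{L^2(x_-,x_+)}\le C\limsup_k\big(\|\Psi\|+\|A_{k,j}\Psi\|\big).
\]
Neither $C$ nor the lower bound on $|j|$ depends on $n$. Sum over the runs, use Step 1 on the other layers, and absorb $\limsup\|\Psi\|$ on the left. This proves \eqref{P}.

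\step{3}{Proof of (i).}

At both low and high frequency, Lemma \ref{sep} gives $\psi_{k,j}\to0$ on $\cT\times I_l$ for all $j,l$. By Lemma \ref{1d}(b) and (c), $\psi_{k,j}\to0$ on every layer. This is the required contradiction.

\step{4}{Proof of (iii).}

Choose $I\times Y\subset\omega$ and $O(u,v)=(u+v)|_I$. Assume that \eqref{obs} fails, and write $\psi_{k,j}=(u_{k,j},v_{k,j})$. At high frequency $|X_1(j)-X_2(j')|\ge cK^2$, because $\nu_1\ne\nu_2$. By \eqref{orth}, $\int\chi u_{k,j}\overline{v_{k,j'}}\to0$ for all $j,j'$. So \eqref{small} holds for each component separately, on a smaller interval. After reflection of $v$, Steps 1--3 give a contradiction.

At low frequency, Lemma \ref{sep} gives a nonzero limit $(u,v)$ with $u+v=0$ on $\cT\times I$. The sum $u+v$ is annihilated by the product of two Schr\"odinger operators with constant coefficients. By Holmgren's theorem it vanishes for all $x$ and all $t\in\cT$. At the junction this forces $u=v=0$ and $(\nu_1-\nu_2)u_x=0$. All Cauchy data vanish, so $u=v=0$, a contradiction.

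\step{5}{Proof of (ii).}

Suppose that $\omega\cap R_l=\emptyset$, and put $\lambda=\nu_l(m^2+\pi^2/\ell_l^2)+a_l$. On layer $l$, the function $\psi_0=\sin(\pi(x-x_{l-1})/\ell_l)$ solves the differential equation $(H_m-\lambda)\psi=0$. On a layer $i\neq l$ this equation reads $\psi''+X_i\psi=0$, now with $X_i=(\nu_l/\nu_i-1)m^2+O(1)$. By Dirichlet's approximation theorem we can let $m\to\infty$ so that $\ell_i\sqrt{X_i}\to0$ modulo $2\pi$ whenever $\nu_i<\nu_l$. The transfer matrices of $(\psi,\nu\psi'/m)$ across these layers then tend to the identity.

Take the maximal run, possibly empty, of such layers just to the left of layer $l$. It starts either at $x=0$ or at a layer with $\nu_i>\nu_l$. In the first case, solve the equation starting from the Dirichlet condition. In the second, start from the exponential that decays into that layer, cut off near the middle of the layer; the error is exponentially small. In both cases we get a function $\psi_-$ with $\|\psi_-\|_\infty\le C|\psi_-'(x_{l-1})|/m$.

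Normalize $\psi_-$ so that its flux at $x_{l-1}$ equals that of $\psi_0$. Then $\psi_-=O(1/m)$. Do the same on the right. The transmission conditions now hold up to $O(1/m)$, and we correct them by adding a cubic polynomial of size $O(1/m)$ on layer $l$. The resulting $\psi$ has norm bounded below, is $O(1/m)$ outside layer $l$, and satisfies $\|(H_m-\lambda)\psi\|=O(1/m)$. The data $\psi(x)\sin my$ violate observability for every $T$.
\end{proof}

\section{Lack of controllability in higher dimension}\label{sec3}

We construct many eigenfunctions whose eigenvalues almost coincide and whose wave vectors lie in arithmetic progression. Their sum is a beam that stays near finitely many hyperplanes. The curvature of the phase acquired at the junction cancels the free dispersion. A similar effect is used in optics in the Gires--Tournois interferometer \cite{GT}.

\begin{proof}[Proof of Theorem \ref{th-cube}]
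By symmetry assume $\kappa>1$. Fix an integer $q>\kappa$, and set
\[
\rho=q/\kappa>1,\qquad A=\rho q^2+\frac{q^2+1}{2q},\qquad B=\pi^2(\rho^3-\rho).
\]
Write points of $\Omega$ as $(1-s,y_1,\dots,y_{d-1})$, so that $\Gamma=\{s=0\}$. Let $\Sigma$ be the union of those hyperplanes
\[
qy_1\pm qs\in2\Z,\qquad qy_1\pm s\in2\Z
\]
that meet $\overline\Omega$.

\step{1}{Eigenfunctions.}

Let $m,n,p_1,p_2$ be positive integers and $\theta,\phi>0$ be small. Put $\xi=p_1-\theta$ and $\zeta=p_2+\phi$. The pair
\begin{equation}\label{eig}
\Big(\sin\pi(\xi s+\theta),\ -\frac{\sin\pi\theta}{\sin\pi\phi}\sin\pi(\zeta s-\phi)\Big)
\sin(\pi my_1)\sin(\pi ny_2)\prod_{i\ge3}\sin(\pi y_i)
\end{equation}
satisfies the Dirichlet conditions, and its components agree on $\Gamma$. It is an eigenfunction of $H$ provided that
\begin{gather}
\zeta^2-\kappa\xi^2=(\kappa-1)(m^2+n^2)+c_0,\label{disp}\\
\phi=g(\theta,\xi,\zeta):=\frac1\pi\arctan\frac{\zeta\tan\pi\theta}{\kappa\xi-\alpha'\tan\pi\theta}.\label{sec}
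\end{gather}
Here $\alpha'=\alpha/(\pi\nu_2)$ and $c_0=(\kappa-1)(d-3)+(a_1-a_2)/(\pi^2\nu_2)$. The eigenvalue is
\[
\lambda=\nu_1\pi^2(\xi^2+m^2+n^2+d-3)+a_1.
\]
The function $g$ is smooth in $(\theta,\zeta/\xi,1/\xi)$ and vanishes at $\theta=0$. When $\xi\sim m$, $\zeta\sim qm$ and $1/m\ll\theta\ll1$, Taylor's formula gives
\begin{equation}\label{gder}
g_\theta\to\rho,\qquad g_{\theta\theta}\sim-2B\theta,\qquad |g_\xi|+|g_\zeta|=O(\theta/m).
\end{equation}

\step{2}{Choice of the integers.}

Put $t_1=q-qm/\xi$ and $t_2=qm/\zeta-1$. We claim that there is a sequence of solutions of \eqref{disp}--\eqref{sec}, in the regime of \eqref{gder}, such that
\begin{equation}\label{tune}
W:=m(t_2-g_\theta t_1)\to0,\qquad m\theta t_1^2\to A/B,\qquad mt_1^3\to0.
\end{equation}

Let $M\to\infty$ be an integer. Set $p_1=m+r_1$ and $p_2=qm-r_2$, where $r_1=M^7$ and $r_2=O(M^7)$. For the moment, treat $m$ and $\theta$ as real variables in the range
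\[
M^{12}\le m\le M^{12}+C_0M^{11},\qquad|\theta-\theta_0|\le M^{-3},\qquad\theta_0=\frac{A}{Bq^2M^2},
\]
where $C_0$ will be fixed below. In this range $t_1\sim qM^{-5}$, so the last two conditions in \eqref{tune} hold. Equation \eqref{sec} determines $\phi$, with $\partial_\theta\phi\to\rho$ and $\partial_m\phi,\partial_{r_2}\phi=O(M^{-12})$. We have
\[
W=\frac m\zeta(r_2-\phi)-qg_\theta\frac m\xi(r_1-\theta)=\frac{r_2}q-q\rho r_1+o(M^7),\qquad\partial_{r_2}W=O(1).
\]
So we can fix an integer $r_2\sim\rho q^2M^7$ such that $W=O(1)$ at $(m,\theta)=(M^{12},\theta_0)$.

The $m$-derivatives of $m/\zeta$, $m/\xi$, $\zeta/\xi$ and $1/\xi$ are $O(M^{-17})$. With \eqref{gder}, this gives
\begin{equation}\label{Wder}
\partial_mW=O(M^{-10}),\qquad\partial_\theta W\asymp M^5.
\end{equation}
Hence $W$ vanishes on a curve $\theta(m)=\theta_0+O(M^{-4})$, with $\theta'(m)=O(M^{-15})$.

It remains to make $m$ and $n$ integers. Since $q^2>\kappa^2>2\kappa-1$, equation \eqref{disp} defines a positive function $n(m,\theta)\asymp M^{12}$, and $\partial_\theta n\asymp1$. Let $f(m)=n(m,\theta(m))$. Let $f_0(m)$ be the function obtained by putting $\theta=\phi=c_0=0$ in \eqref{disp}. Then $f'-f_0'=O(M^{-12})$, and
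\[
(\kappa-1)f_0^2=(q^2-2\kappa+1)m^2-2(qr_2+\kappa r_1)m+r_2^2-\kappa r_1^2.
\]
The reduced discriminant of this polynomial is $O(M^{14})$ and is at least $(2\kappa-1)r_2^2$. Therefore $-f_0''\asymp M^{-22}$, with constants independent of $C_0$. In particular $f'$ varies by $O(M^{-11})$ on our interval.

By Dirichlet's theorem there are integers $P$ and $1\le Q\le M^{11/2}$ with $|Qf'(M^{12})-P|\le M^{-11/2}$. Consider
\[
e_i=f(M^{12}+iQ)-iP,\qquad0\le i\le2i_*,\qquad i_*=\lfloor C_0M^{11}/(2Q)\rfloor.
\]
Consecutive terms differ by $O(M^{-11/2})$. On the other hand, $e_0-2e_{i_*}+e_{2i_*}\le-cC_0^2+o(1)$, which is less than $-4$ for a large fixed $C_0$. So the $e_i$ spread over an interval of length at least $2$, and one of them is within $O(M^{-11/2})$ of an integer.

Take the corresponding integer $m$. A change of $\theta$ by $O(M^{-11/2})$ makes $n$ an integer. By \eqref{Wder} we then have $W=O(M^{-1/2})$. This proves the claim.

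\step{3}{A cluster of eigenvalues.}

Fix $j\in\Z$. Replace $(m,p_1,p_2)$ by $(m+qj,p_1-qj,p_2-j)$, keeping $n$ and $\lambda$ fixed. The normal frequencies become
\[
\xi_j=\sqrt{\xi^2-2qmj-q^2j^2}=:p_1-qj-\theta_j,\qquad
\zeta_j=\sqrt{\zeta^2-2qmj-q^2j^2}=:p_2-j+\phi_j,
\]
and \eqref{disp} still holds. Expanding the square roots gives
\[
\theta_j=\theta-t_1j+\frac{q^2j^2}m+o(1/m),\qquad
\phi_j=\phi-t_2j-\frac{(q^2+1)j^2}{2qm}+o(1/m).
\]
By \eqref{gder} and \eqref{tune},
\begin{equation}\label{cancel}
m\big(g(\theta_j,\xi_j,\zeta_j)-\phi_j\big)=jW+j^2\big(A-Bm\theta t_1^2\big)+o(1)\longrightarrow0.
\end{equation}
Now replace $\lambda$ by $\lambda+\tau$, with $|\tau|\le1$. Both $\xi_j$ and $\zeta_j$ increase with $\tau$ at a rate comparable to $1/m$, and \eqref{disp} is preserved. So the left side of \eqref{cancel} decreases at a rate comparable to $1$, and it vanishes at some $\tau_j\to0$.

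We obtain eigenfunctions $\varphi_j$ of the form \eqref{eig}, with eigenvalues $\lambda+\tau_j$. Uniformly on $\Omega$,
\[
\varphi_j=\Big(\sin\pi(p_1-qj)s,\ -\rho^{-1}\sin\pi(p_2-j)s\Big)\sin\big(\pi(m+qj)y_1\big)\sin(\pi ny_2)\prod_{i\ge3}\sin(\pi y_i)+o(1).
\]

\step{4}{The beam.}

Fix $J\ge1$ and let $z(t)=\sum_{|j|\le J}e^{-i(\lambda+\tau_j)t}\varphi_j$. The $\varphi_j$ are orthogonal, so $\|z(0)\|^2\ge cJ$ for large $M$. Write the sines that depend on $j$ as exponentials. Up to $o(1)$, uniformly on $[0,T]\times\Omega$, $|z|$ is bounded by the sum of the moduli of the four Dirichlet kernels
\[
\sum_{|j|\le J}e^{i\pi j(qy_1\pm qs)},\qquad\sum_{|j|\le J}e^{i\pi j(qy_1\pm s)}.
\]
These are bounded on $\overline\omega$ independently of $J$, because $\overline\omega\cap\Sigma=\emptyset$. Hence
\[
\limsup_{M\to\infty}\ \|z(0)\|^{-2}\int_0^T\!\!\int_\omega|z|^2\le CT/J.
\]
Since $J$ is arbitrary, observability fails for every $T$.
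\end{proof}

\section{Rapid exponential stabilization and the nonlinear system}\label{sec4}

\begin{proof}[Proof of Theorem \ref{th-stab}]
Write \eqref{nonlinear} as $z_t=-iHz+\mathcal Bh+\mathcal N(z)$, where $\mathcal B$ is bounded and $\mathcal N(z)=i(c_1\bar uv,c_2u^2)$. Part (i) follows from exact controllability and the result of \cite{Slemrod,Kom97} recalled in the introduction.

The map $\mathcal N$ does not preserve the Kirchhoff condition. Following Kato \cite{Kato}, we therefore differentiate in time rather than in space. For $z\in C(\cD)\cap C^1(\cX)$, put $|z|_t=\|z(t)\|_\cD+\|z_t(t)\|_\cX$. Since $\cD\subset[L^\infty(\Omega)]^2$ (Appendix \ref{apxA}),
\begin{equation}\label{quad}
\sum_{i=0}^1\big\|\partial_t^i\big(\mathcal N(z)-\mathcal N(\tilde z)\big)(t)\big\|_\cX\le C\big(|z|_t+|\tilde z|_t\big)|z-\tilde z|_t.
\end{equation}
Let $\mathcal G$ be $-iH$ or $-iH+\mathcal BF_\mu$; both have domain $\cD$. If $z_0\in\cD$ and $f\in C^1(\cX)$, the solution of $z_t=\mathcal Gz+f$, $z(0)=z_0$, belongs to $C(\cD)\cap C^1(\cX)$. Its derivative $z_t$ is the mild solution with initial value $\mathcal Gz_0+f(0)$ and source $f_t$.

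For (ii), this observation and (i) give
\[
\sup_{t\ge0}e^{\mu t}|z|_t\le C\|z_0\|_\cD+C\sup_{t\ge0}e^{\mu t}\big(\|f(t)\|+\|f_t(t)\|\big).
\]
By \eqref{quad}, the contraction principle applies in a small ball for the norm on the left.

For (iii), we use the time cutoff of Ervedoza and Zuazua \cite{EZ}. Take a nonzero $\eta\in C_c^\infty(0,T)$ with $\eta\ge0$, and set
\[
\Lambda=\int\eta(t)\,e^{itH}\mathcal B\mathcal B^*e^{-itH}\,dt.
\]
Observability in every time makes $\Lambda$ invertible on $\cX$. The map $s\mapsto e^{isH}\Lambda e^{-isH}$ is $C^1$ in operator norm, and so is its inverse. Thus $\Lambda^{-1}$ is bounded on $\cD$. For $w_1\in\cD$, the control
\[
h(t)=\eta(t)\mathcal B^*e^{-itH}\Lambda^{-1}e^{iTH}w_1
\]
is of class $C^1$, with norm at most $C\|w_1\|_\cD$, and steers the linear system from $0$ to $w_1$.

Given $\tilde z$, solve $w_t=-iHw+\mathcal N(\tilde z)$ with $w(0)=z_0$, and add the controlled linear trajectory from $0$ to $z_1-w(T)$. By \eqref{quad}, for small $\delta$ this defines a contraction of a small ball for the norm $\sup_{[0,T]}|\cdot|_t$. Its fixed point is the required trajectory.
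\end{proof}

\section{Final comments and open problems}\label{sec5}

The role of the dimension can be read from the proofs. In dimension two, the slopes of the split rays are monotone functions of the single parameter $E$, so they all leave a resonance in the same direction. In dimension three, the extra frequency $n$ lets them leave it in opposite directions, and this permits the cancellation \eqref{cancel}.

Several questions are not settled here. Theorem \ref{th-disk}(i) does not treat $\kappa=1$. Theorem \ref{th-cube} does not characterize the sets that do control the cube. The positive results use a conserved momentum, so they say nothing about general planar domains. Finally, our controls are internal and our nonlinear results are local in $\cD$. We do not treat the Dirichlet control of \cite{BCMT}. It would be interesting to know whether, in the rectangle, that control can be confined to a small part of one side.

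\appendix

\section{Auxiliary results}\label{apxA}

\subsection{Regularity and uniqueness}
Let $(u,v)\in\cD$, in the disk or in the cylinder obtained from the rectangle. On $\Gamma$, the function $u-v$ vanishes, and $\nu_1u+\nu_2v$ has normal derivative $-\alpha u\in H^{1/2}$. Both have their Laplacian in $L^2$. Elliptic regularity gives $\cD\subset[H^2(\Omega)]^2\subset[L^\infty(\Omega)]^2$.

We use Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Hormander}. Let $V$ be an open convex set, and let a distribution on $\cT\times V$ be annihilated by a product of Schr\"odinger operators with constant coefficients. If it vanishes on $\cT\times V'$ for some nonempty open $V'\subset V$, then it vanishes identically. Indeed, the only characteristic hyperplanes are $t=\text{const}$. A solution with zero Cauchy data is reduced to this case by extension by zero.

\subsection{One-dimensional estimates}

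\begin{lemma}\label{1d}
In the notation of Section \ref{sec-rect}, the following hold.
\begin{itemize}
\item[(a)] $\|\Psi\|_\infty\le CM$, with $C$ independent of $k,j,n$.
\item[(b)] On an evanescent layer, $\Psi\to0$ in $L^2$, and the outward derivative at each end equals $|X_l|^{1/2}\Psi+o(1)$.
\item[(c)] Suppose that layer $l$ is not evanescent, and that $\psi_{k,j}\to0$ in $L^2(\cT\times I)$ for a nonempty open subinterval $I$ of it. Then $|\Psi|+(1+|X_l|)^{-1/2}|\Psi'|\to0$ uniformly on the layer.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Where $X_l\ge-1$, the Duhamel kernel of \eqref{ode} is uniformly bounded. Moreover the $L^2$ and $L^\infty$ norms are uniformly equivalent on solutions of the homogeneous equation. This gives the bound on those layers. On a maximal run of layers with $X_l<-1$, we have $-(\nu\Psi')'+V\Psi=-\nu g$, where $V$ is a nonnegative measure. The end values are already bounded, and the maximum principle gives the claim.

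(b) With $\sigma=|X_l|^{1/2}\to\infty$, write
\[
\Psi(x)=b_-e^{-\sigma(x-x_{l-1})}+b_+e^{-\sigma(x_l-x)}-\frac1{2\sigma}\int_{x_{l-1}}^{x_l}e^{-\sigma|x-x'|}g(x')\,dx'.
\]
The last term is $O(\sigma^{-3/2})$ and its derivative is $O(\sigma^{-1/2})$. The coefficients $b_\pm$ are bounded by (a). Both assertions follow.

(c) All time derivatives of $\psi_{k,j}$ are bounded, so $\Psi=(i\partial_t)^n\psi_{k,j}(t)\to0$ in $L^2(I)$ by interpolation. Suppose first that $X_l\to+\infty$. In the norm of the statement, $\Psi$ is then within $o(1)$ of a combination of $e^{\pm ix\sqrt{X_l}}$. The coefficients of this combination are controlled by its norm on $I$, so they tend to zero. Suppose next that $X_l$ has a finite limit. Then $\psi_{k,j}$ and all its time derivatives are bounded in $H^2$ of the layer, hence precompact in $C^1$. Every limit solves a Schr\"odinger equation with constant coefficients and vanishes on $\cT\times I$. By Holmgren's theorem it is zero.
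\end{proof}

\section{Key lemma}\label{apxB}

For $\theta\in\R^n$, $Z\in(0,\infty)^n$ and $\beta=(\beta_-,\beta_+)\in\R^2$, define
\begin{equation}\label{F}
T_l=\begin{pmatrix}\cos\theta_l&Z_l^{-1}\sin\theta_l\\-Z_l\sin\theta_l&\cos\theta_l\end{pmatrix},\qquad
F(\theta,Z,\beta)=(\sin\beta_+,\ \cos\beta_+)\,T_n\cdots T_1\begin{pmatrix}\cos\beta_-\\\sin\beta_-\end{pmatrix}.
\end{equation}

\begin{lemma}\label{key}
Let $K\to\infty$ and $E_{k,0}\to E$ as $k\to\infty$, and put $E_{k,j}=E_{k,0}+j/K$. Let $S_l$ and $Z_l$ be smooth real functions near $E$, with $S_l''(E)<0$ and $Z_l(E)>0$, and let $\gamma_l\in\R$. Let $F_k(j)$ be the value of $F$ at
\[
\theta_l=KS_l(E_{k,j})+\gamma_l,\qquad Z_l=Z_l(E_{k,j}),\qquad\beta_\pm=\beta_\pm(E_{k,j}).
\]
Assume that each function $\beta_\pm$ is either smooth near $E$ or \emph{singular}, by which we mean
\[
\beta_\pm(E')=\arctan\big(b_\pm\sqrt{E'^2-E^2}\big),\qquad b_\pm>0,\quad E>0.
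\]
If one of them is singular, assume that $K(E_{k,0}-E)\ge1$, and consider only those $j$ with $E_{k,j}\ge E$ for large $k$.

Then, along a subsequence, the limits $D(j)=\lim_kK|F_k(j)|\in[0,\infty]$ exist, and there is $c>0$ such that $D(j)\ge cj^2$ for all large $|j|$.
\end{lemma}

\begin{proof}
Write $T_n\cdots T_1(\cos\beta_-,\sin\beta_-)^{\mathsf T}=r(\cos\varphi,\sin\varphi)^{\mathsf T}$, with $r>0$ and $\varphi$ smooth. Then
\[
F=r\sin\Phi,\qquad\Phi=\varphi+\beta_+.
\]
Increasing $\theta_l$ turns every nonzero vector $T_lU$ strictly clockwise. A matrix of determinant one acts on angles as an increasing diffeomorphism. Hence $\partial_{\theta_l}\Phi<0$ and $\partial_{\beta_\pm}\Phi>0$. By periodicity, for $Z$ in a compact set, the quantities $r$, $-\partial_{\theta_l}\Phi$ and $\partial_{\beta_\pm}\Phi$ lie in a fixed interval $[1/C,C]$, and $\partial_Z\Phi$ is bounded.

Put $\delta=E_{k,0}-E$, and
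\[
\varepsilon=|\delta|+\frac1K\quad\text{if both angles are smooth},\qquad\varepsilon=\delta+\frac1{K\sqrt\delta}\quad\text{otherwise}.
\]
Then $\varepsilon\to0$. Extract a subsequence along which all $D(j)$ exist and $K\varepsilon$ converges in $[1,\infty]$. The last limit is infinite if an angle is singular.

\step{1}{Comparison with linear phases.}

Let $\Phi_k(j)$ be the value of $\Phi$ at the arguments defining $F_k(j)$. Let $F_k^0(j)$ and $\Phi_k^0(j)$ be the values of $F$ and $\Phi$ at
\[
\theta_l^0=KS_l(E_{k,0})+\gamma_l+jS_l'(E),\qquad Z^0=Z(E_{k,0}),\qquad\beta^0=\beta(E_{k,0}).
\]
For fixed $j$, Taylor's formula gives
\[
\theta_l-\theta_l^0=S_l''(E)\Big(j\delta+\frac{j^2}{2K}\Big)+o(\varepsilon).
\]
The differences $Z-Z^0$, and $\beta_\pm-\beta_\pm^0$ for a smooth angle, are $O(|j|/K)$. For a singular angle, $\beta_\pm-\beta_\pm^0$ has the sign of $j$, and its modulus is comparable to $|\sqrt{\delta+j/K}-\sqrt\delta|$. Since $K\delta\ge1$,
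\begin{equation}\label{sing}
\frac{|j|^{1/2}}{3K\sqrt\delta}\le\big|\sqrt{\delta+j/K}-\sqrt\delta\big|\le\frac{|j|}{K\sqrt\delta}.
\end{equation}
All the $S_l''(E)$ are negative. So the mean value theorem gives
\begin{equation}\label{Delta}
\Delta_k(j):=\Phi_k(j)-\Phi_k^0(j)=w\Big(j\delta+\frac{j^2}{2K}\Big)+\sum_{\text{singular}}w_\pm(\beta_\pm-\beta_\pm^0)+O\Big(\frac{|j|}K\Big)+o(\varepsilon),
\end{equation}
with $w,w_\pm\in[1/C,C]$. In particular $\Delta_k(j)/\varepsilon$ is bounded in $k$ for each $j$.

\step{2}{A bound uniform in $j$.}

Let $\mathcal J=\{j:D(j)<\infty\}$. For each $j\in\mathcal J$, Step 1 shows that $F_k^0(j)/\varepsilon$ is bounded in $k$. As functions of $j$, all the $F_k^0$ belong to one finite-dimensional space of bounded sequences, namely the span of
\[
j\mapsto\exp\big(ij(\pm S_1'(E)\pm\dots\pm S_n'(E))\big).
\]
On the restrictions of this space to $\mathcal J$, the supremum norm is equivalent to the maximum over some finite subset of $\mathcal J$. Therefore $|F_k^0(j)|\le C\varepsilon$ for all $j\in\mathcal J$, with $C$ independent of $j$ and $k$.

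Thus $\Phi_k^0(j)$ is within $C\varepsilon$ of $\pi\Z$, and $\Phi_k(j)$ is within $(CD(j)+o(1))/K$ of $\pi\Z$. Their difference tends to zero, so
\begin{equation}\label{upper}
|\Delta_k(j)|\le C\varepsilon+CD(j)/K\qquad\text{for }j\in\mathcal J\text{ and large }k.
\end{equation}

\step{3}{Conclusion.}

Suppose that $K\varepsilon\to\infty$. If an angle is singular then $\delta>0$, so $j\delta$ and the singular terms in \eqref{Delta} have the same sign. In every case, \eqref{sing} and \eqref{Delta} give $\liminf_k|\Delta_k(j)|/\varepsilon\ge|j|^{1/2}/C$. By \eqref{upper}, $\mathcal J$ is finite, and the conclusion holds.

Suppose instead that $K\varepsilon$ is bounded. Then both angles are smooth, and \eqref{Delta} gives
\[
\liminf_kK|\Delta_k(j)|\ge j^2/C-C|j|.
\]
By \eqref{upper}, $D(j)\ge cj^2$ for large $|j|$.
\end{proof}

\end{document}
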